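# Small-Time Approximate Controllability of Damped Landau–Lifshitz Wires from Asymmetric States by One Uniform Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** The damped Landau–Lifshitz equation is considered on finitely many uncoupled homogeneous wires, with Neumann boundary conditions, exchange energy and optional uniaxial anisotropy. The only control is a two-component applied field, of unrestricted amplitude, which is the same at every point of every wire. Such a field preserves the reflection symmetries of the initial state, and it cannot separate two wires that start from equal or mirror-image states. It is proven that there is no other obstruction. From any initial state free of these symmetries, the wires can be brought arbitrarily close in $H^1$ to any prescribed patterns, at any prescribed positive time. For a single wire, the closure of the reachable set is determined for every initial state.

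**Keywords:** Approximate controllability, Möbius transformations, Nonlinear control systems, Partial differential equations, Symmetry

## 1 Introduction

Data in a magnetic memory are stored as patterns of magnetization, which evolve according to the Landau–Lifshitz equation. The simplest actuator is a coil much larger than the sample. Its field depends on time but not on position. It is natural to ask which patterns such a field can write.

Chow and Morris [6] studied a wire with exchange energy only, and sought to move it from an arbitrary state to a chosen equilibrium. Their global result uses an additive feedback. When the same feedback enters as an applied field, it acts as a constant uniform field. For that case they proved stability and left convergence open. Chow [5] returned to the local question with a Lyapunov argument.

Other work with uniform fields concerns finite-dimensional families of targets. Travelling walls in a nanowire are controlled in [4], and the switching of small ellipsoids is studied in [2,8]. Liu [15], for the harmonic map heat flow, and Jiao and Tai [13], for the Landau–Lifshitz equation, use a strong uniform field to bring data lying in a hemisphere close to a constant. They then apply a localized control. Larger sets of targets have been reached with controls that depend on position, either through their support [7] or through low Fourier modes [3,16]. The low-mode results belong to the Lie bracket approach of Agrachev and Sarychev [1], as do the small-time results for bilinear equations in [9,10].

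In that approach the spatial profiles of the actuators generate the spatial structure of the target. A uniform field on a homogeneous wire has no such profile, and its control vector fields generate a Lie algebra of dimension only six. Nevertheless, it is shown here that, with positive damping and no bound on the amplitude, a uniform field can approximately write any pattern in any positive time. This holds exactly when the initial state has none of the symmetries that the equation preserves. The same field can write independent patterns in any finite number of uncoupled wires. The author knows of no earlier result of this kind, even for one wire and large time.

Three known ideas are used: the complex stereographic form of the equation [14], the fact that a uniform field moves a single spin by Möbius transformations [11], and the use of short strong pulses to make the drift negligible [9,10]. The new ingredient is that a point where $\mathbf m_x$ vanishes can serve as a localized actuator. The field addresses this point through the value of the magnetization there. The boundary conditions supply the first such points, and further ones can be created in the interior.

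The model and its symmetries are described in Section 2. The control is constructed in Section 3, where the main result is Theorem 10. Examples are given in Section 4.

## 2 Landau–Lifshitz Equation

Let $I$ be the disjoint union of $N\ge1$ intervals $[0,L_j]$, called *wires*. Their $2N$ endpoints are called *ends*. The magnetization $\mathbf m(x,t)\in\mathbb S^2$ satisfies

$$
\mathbf m_t=\mathbf m\times\mathbf h-\nu\,\mathbf m\times(\mathbf m\times\mathbf h),\qquad \mathbf h=\mathbf m_{xx}+Km_3\mathbf e_3+\mathbf u(t),\tag{1}
$$

with $\mathbf m_x=\mathbf 0$ at the ends and $\mathbf m(\cdot,0)=\mathbf m_0$. Here $\nu>0$ and $K\in\mathbb R$. The case $N=1$, $K=0$ is the applied-field model of [6]. The state space is $X=H^1(I;\mathbb S^2)$.

Fix a two-dimensional subspace $\Pi\subset\mathbb R^3$. A control $\mathbf u$ is *admissible* if it is piecewise constant in time and takes values in $\Pi$.

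A function on $[0,L_j]$ is always identified with its even $2L_j$-periodic extension. The words *smooth* and *analytic* refer to this extension. In particular, every end is a critical point of every smooth function.

Identify $\mathbb S^2$ with $\widehat{\mathbb C}=\mathbb C\cup\{\infty\}$ through $w=(m_1+im_2)/(1+m_3)$. A state is *finite* if it omits $\infty$, and it then belongs to $H^1(I;\mathbb C)$. The image of any state has finite length, so some Möbius transformation makes the state finite. With

$$\alpha=\nu+i,\qquad Y_1=\tfrac12(1-w^2),\qquad Y_2=\tfrac i2(1+w^2),\qquad Y_3=-w,$$

equation (1) becomes

$$
w_t=\alpha\Big(w_{xx}-\frac{2\bar w\,w_x^2}{1+|w|^2}-Kw\frac{1-|w|^2}{1+|w|^2}+\sum_{j=1}^3u_jY_j(w)\Big).\tag{2}
$$

Since Möbius maps are holomorphic, in any Möbius image of this coordinate the equation has the form

$$
w_t=\alpha w_{xx}+f_1(t,w)\,w_x^2+f_2(t,w),\tag{3}
$$

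with $f_1,f_2$ smooth in $(\operatorname{Re}w,\operatorname{Im}w)$.

Let $P_t=e^{t\alpha\partial_x^2}$. On each wire it is convolution of the extension with

$$G_t(x)=(4\pi\alpha t)^{-1/2}e^{-x^2/(4\alpha t)}.$$

Put $\beta=\operatorname{Re}\frac1{4\alpha}>0$. Then $\int G_t=1$ and

$$
|G_t(x)|=Ct^{-1/2}e^{-\beta x^2/t},\qquad \|P_tz\|_{H^1}\le C(1+t^{-3/4})\|z\|_{L^1}.\tag{4}
$$

The following result is standard. The argument is recalled because its estimates are used later.

**Theorem 1.** *For every piecewise constant $\mathbf u$ and every $\mathbf m_0\in X$, equation (1) has a unique solution in $C([0,\infty);X)$. It is smooth in $x$ for $t>0$, and $\mathbf m(t)\in X$ depends continuously on $(t,\mathbf m_0)$.*

*Proof.* Choose a coordinate in which $\mathbf m_0$ is finite. The nonlinearity in (3) is Lipschitz from bounded subsets of $H^1$ to $L^1$. By (4), the contraction principle applies to Duhamel's formula and gives local existence, uniqueness and continuous dependence. The existence time and the $H^1$ bound depend only on $\|w(0)\|_{H^1}$ and on local bounds for $f_1,f_2$ and their first derivatives in $w$. Smoothness follows by parabolic bootstrapping [12].

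While $\mathbf u$ is constant, the energy $\int_I\big(\frac12|\mathbf m_x|^2-\frac K2m_3^2-\mathbf u\cdot\mathbf m\big)dx$ does not increase. Hence $\|\mathbf m_x\|_{L^2}$ and the length of $\mathbf m(I,t)$ are bounded on bounded time intervals. A union of $N$ curves of bounded length omits a spherical cap whose radius is bounded below. Rotating the centre of this cap to $\infty$ gives a uniform local existence time, so the solution is global. ∎

For $y\in I$, let $\mathbf m^y(s)=\mathbf m(y+s)$, $s\in\mathbb R$, using the extension on the wire containing $y$.

**Definition 2.** A *coincidence* of $\mathbf m\in X$ is a pair $(e,y)$, with $e$ an end and $y\in I\setminus\{e\}$, such that $\mathbf m^e=\mathbf m^y$. A state with no coincidence is *asymmetric*.

A coincidence within wire $j$ means that its extension has a period in $(0,L_j]$. Equivalently, the wire consists of $n\ge2$ equal cells, each the mirror image of the next. If the least period is $2L_j$, then $\mathbf m^y$ is even only when $y$ is an end. Therefore a state is asymmetric exactly when

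- on each wire its extension has least period $2L_j$, and
- no two wires of equal length carry equal or mirror-image states.

The uniqueness argument in Theorem 1 applies to any periodic data, and (1) commutes with translations. A solution thus inherits every period of its initial value, and **every coincidence of $\mathbf m_0$ persists for all time, whatever the control.**

## 3 Controller Design

The goal is to steer an asymmetric state close to an arbitrary target. First, the control is shown to produce two operations: Möbius maps and the linear flow $P_t$. These are then combined to write step functions, one step at a time.

For $s\ge0$, write $\mathbf m\rightsquigarrow_s\tilde{\mathbf m}$ if, for every $\varepsilon>0$, some admissible control takes $\mathbf m$ to within $\varepsilon$ of $\tilde{\mathbf m}$ in $H^1$ at some time in $[s,s+\varepsilon]$. The set of such $\tilde{\mathbf m}$ is closed. By continuous dependence, these relations can be concatenated, and the times add.

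**Lemma 3.** *For every $\mathbf m\in X$ and every Möbius map $g$, $\mathbf m\rightsquigarrow_0g\circ\mathbf m$.*

*Proof.* For $\mathbf v\in\Pi$, let $g_s$ be the flow of the vector field $\alpha\sum v_jY_j$. This field is a polynomial of degree at most two, so each $g_s$ is a Möbius map. Choose a Möbius map $q$ such that $q^{-1}\circ\mathbf m$ is finite. Apply $\mathbf u=\mathbf v/\delta$ on $[0,\delta]$, and write the solution as $g_{t/\delta}\circ q\circ w(\cdot,t)$.

The time derivative of $g_{t/\delta}$ cancels the control term. So $w$ solves an equation of the form (3), whose coefficients have local bounds independent of $\delta$. By (4), $w(\delta)=P_\delta w(0)+O(\delta^{1/4})$ in $H^1$. Letting $\delta\to0$ gives $\mathbf m\rightsquigarrow_0g_1\circ\mathbf m$. The lemma therefore holds for the group generated by these flows.

The fields are covariant under rotations and do not involve $K$, so to identify this group one may take $\Pi=\operatorname{span}(\mathbf e_1,\mathbf e_2)$. We have $[Y_1,Y_2]=-iY_3$, and cyclically. Hence the real Lie algebra generated by $\alpha Y_1,\alpha Y_2$ contains $i\alpha^2Y_3$, $\alpha^3Y_1$ and $\alpha^3Y_2$. Since $\alpha^2\notin\mathbb R$, it contains $\mathbb CY_1$ and $\mathbb CY_2$, and then $\mathbb CY_3$. It is thus the whole Lie algebra of the Möbius group. That group is connected, so the flows generate it. ∎

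**Lemma 4.** *For every finite state $z$ and every $s>0$, $z\rightsquigarrow_sP_sz$.*

*Proof.* By Lemma 3, $z\rightsquigarrow_0\delta z$. Let $\delta Z$ be the solution of (2) with $\mathbf u=\mathbf 0$ starting from $\delta z$. Then

$$Z_t=\alpha Z_{xx}-\alpha KZ+2\alpha\delta^2\,\frac{K|Z|^2Z-\bar ZZ_x^2}{1+\delta^2|Z|^2}.$$

For small $\delta$, Duhamel's formula and (4) show that $Z$ stays bounded in $H^1$ on $[0,s]$, and that $Z(s)=e^{-\alpha Ks}P_sz+O(\delta^2)$. Apply Lemma 3 with $g(w)=e^{\alpha Ks}w/\delta$ and let $\delta\to0$. ∎

Now fix $\mathbf m_0$. Let $S_\sigma$ be the set of states reached from it by admissible controls at times in $[0,\sigma]$. For $\tau\ge0$ define

$$\mathcal R_\tau=\bigcap_{\sigma>\tau}\overline{S_\sigma}^{\,H^1},\qquad \mathcal C_\tau=\bigcap_{\sigma>\tau}\overline{S_\sigma}^{\,\text{measure}}.$$

The second closure is taken among measurable maps $I\to\widehat{\mathbb C}$, for convergence in measure with respect to the spherical distance. Thus $\mathcal R_\tau\subset\mathcal C_\tau$, and $\mathcal C_\tau$ may contain discontinuous maps. The next lemma allows these to be treated as states.

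**Lemma 5.**

*(a) $\mathcal R_\tau$ and $\mathcal C_\tau$ are invariant under Möbius maps.*

*(b) If $z_n\in\mathcal C_{\tau+t_n}$, $t_n\to0$ and $z_n\to z$ almost everywhere, then $z\in\mathcal C_\tau$.*

*(c) If $z\in\mathcal C_\tau$ is bounded and $t>0$, then $P_tz\in\mathcal R_{\tau+t}$.*

*Proof.* Part (a) follows from Lemma 3, and (b) from the definition.

For (c), fix $\sigma>\tau$ and take $z_n\in S_\sigma$ with $z_n\to z$ in measure. Let $D\subset\mathbb C$ be a disc. The map sending $v$ to the function $p\mapsto1/(v-p)$ is continuous from the compact space $\widehat{\mathbb C}$ to $L^1(D)$. Hence

$$\int_D\int_I\Big|\frac1{z_n(x)-p}-\frac1{z(x)-p}\Big|\,dx\,d^2p\longrightarrow0 .$$

Along a subsequence, for almost every $p\in D$, it follows that $1/(z_n-p)\to1/(z-p)$ in $L^1(I)$. Almost every $p$ is also omitted by all the $z_n$. For such $p$, Lemmas 3 and 4 give $P_t\frac1{z_n-p}\in\mathcal R_{\sigma+t}$. By (4), $P_t\frac1{z-p}\in\mathcal R_{\sigma+t}$.

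Since $P_t$ commutes with affine maps, $\mathcal R_{\sigma+t}$ also contains the image under $P_t$ of

$$-p-\frac{p^2}{z-p}=\frac z{1-z/p}.$$

The disc $D$ was arbitrary, so $p$ may tend to $\infty$. This gives $P_tz\in\mathcal R_{\sigma+t}$ for every $\sigma>\tau$. ∎

Let $z:I\to\mathbb C$ be piecewise smooth, meaning smooth up to each side of finitely many interior breakpoints. A point $x_0$ that is not a breakpoint is an *isolated fold* of $z$ if

- $z'(x_0)=0$ and $z''(x_0)\ne0$;
- $z(x_0)$ is not a one-sided limit of $z$ at any breakpoint;
- $z'\ne0$ at every other point of $I$ where $z=z(x_0)$.

Let $z[x_0,d,c]$ denote the function equal to $c$ at the points of the wire of $x_0$ within distance $d$ of $x_0$, and equal to $z$ elsewhere. The value at an isolated fold can be spread over any distance without disturbing the rest of the state.

**Lemma 6.** *If $z\in\mathcal C_\tau$ has an isolated fold at $x_0$, then $z[x_0,d,z(x_0)]\in\mathcal C_\tau$ for every $d>0$.*

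*Proof.* Assume $z(x_0)=0$. The other zeros $y$ of $z$ are simple and finite in number. Choose a unit complex number $\theta$ that is not a real multiple of $z''(x_0)$ or of any $z'(y)$. Near each zero, the direction of $z$ then stays away from $-\theta$. So there is $\kappa>0$ such that, for small $\delta>0$,

$$|z+\theta\delta^2|\ge\kappa(|z|+\delta^2)\quad\text{on }I.\tag{5}$$

Thus $\zeta=1/(z+\theta\delta^2)$ is a bounded element of $\mathcal C_\tau$. Take $\delta=e^{-\beta d^2/t}$ and let $t\to0$. Write $\zeta=\zeta_1+\zeta_2$, where $\zeta_1$ is the restriction of $\zeta$ to $|x-x_0|\le t^2$.

By (5), $\|\zeta_2\|_{L^1}\le C(t^{-2}+\log(1/\delta))\le Ct^{-2}$. If $x$ is neither a zero nor a breakpoint of $z$, then $\zeta_2\to1/z$ uniformly near $x$. The kernel is exponentially small away from $x$, so

$$P_t\zeta_2(x)\to1/z(x).\tag{6}$$

For $\zeta_1$, work with the extension, so that $x_0$ may be an end. Substituting $x=x_0+\delta s$ and using (5) and dominated convergence gives

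$$\delta\int_{x_0-t^2}^{x_0+t^2}|\zeta|\,dx\le C,\qquad \delta\int_{x_0-t^2}^{x_0+t^2}\zeta\,dx\to\lambda:=\int_{\mathbb R}\frac{ds}{\frac12z''(x_0)s^2+\theta}.$$

Here $\lambda^2=2\pi^2/(\theta z''(x_0))$, so $\lambda\neq0$.

Let $x$ be an interior point of the wire $[0,L]$ containing $x_0$. Then $x_0$ is the unique point of $\{\pm x_0+2kL:k\in\mathbb Z\}$ nearest to $x$. Also $G_t(x-y)=G_t(x-x_0)(1+O(t))$ for $|y-x_0|\le t^2$. Consequently

$$P_t\zeta_1(x)=\delta^{-1}G_t(x-x_0)\,(\lambda+o(1)).$$

The modulus of this is comparable to $t^{-1/2}e^{\beta(d^2-|x-x_0|^2)/t}$. It tends to $\infty$ if $|x-x_0|<d$ and to $0$ if $|x-x_0|>d$. On the other wires $P_t\zeta_1=0$. Together with (6), this shows that $1/P_t\zeta\to z[x_0,d,0]$ almost everywhere. Lemma 5 completes the proof. ∎

Spreading only copies the values at folds that already exist. The next lemma creates a new fold at a chosen point, by balancing the slope of the state against the tail of a large Gaussian.

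**Lemma 7.** *Let $[0,L]$ be one of the wires, let $0<x_1<x_0<L$, and put $I'=I\setminus[0,x_1)$. Suppose that $z\in\mathcal C_\tau$ equals a constant $a$ on $[0,x_1)$, and agrees on $I'$ with a smooth function $B$ that omits $a$ on $I'$. Put $c=B(x_0)$, and suppose that $B'\ne0$ at every point of $I'$ where $B=c$. Then $z[x_0,d,c]\in\mathcal C_\tau$ for every $d>x_0-x_1$.*

*Proof.* After the Möbius map $v\mapsto1/(v-a)$, one may assume that $a=\infty$ and that $B$ is bounded on $I'$. For large $M\in\mathbb C$, apply $v\mapsto v/(1+v/M)$ and then $P_t$. By Lemma 5,

$$w=ME+U\in\mathcal C_{\tau+t},\qquad E=P_t\mathbf 1_{[0,x_1)},\qquad U=P_t\Big(\frac{B}{1+B/M}\mathbf 1_{I'}\Big).$$

The function $U$ is bounded, and $|U'|\le Ct^{-1/2}$. As $t\to0$ and $|M|\to\infty$, $U\to B$ in $C^2$ on compact subsets of $I\setminus[0,x_1]$.

On the other wires $E=0$. On $[0,L]$,

$$E'(x)=\sum_{k\in\mathbb Z}\big(G_t(x+x_1+2kL)-G_t(x-x_1+2kL)\big).$$

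Therefore, uniformly on compact subsets of $(0,L)$,

$$E'(x)=-G_t(x-x_1)(1+o(1)),\qquad tE''(x)=G_t(x-x_1)\Big(\frac{x-x_1}{2\alpha}+o(1)\Big).\tag{7}$$

The Gaussian tail estimate also gives

$$|E(x)|+t|E'(x)|\le Ct^{1/2}e^{-\beta(x-x_1)^2/t},\qquad x_0\le x\le L.\tag{8}$$

*Choice of $M$.* Put $\ell=x_0-x_1$. Let $D$ be the closed disc with centre $-B'(x_0)$ and radius $|B'(x_0)|/2$. For $\mu\in D$ take $M=\mu/E'(x_0)$, so that $|M|$ is comparable to $t^{1/2}e^{\beta\ell^2/t}$. The continuous map $\mu\mapsto-U'(x_0)$ tends uniformly on $D$ to the constant $-B'(x_0)$. For small $t$ it has a fixed point, by Brouwer's theorem. With this choice, $w'(x_0)=0$ and $\mu\to-B'(x_0)$. By (8), $w(x_0)\to c$.

*The point $x_0$ is an isolated fold of $w$ for small $t$.* Fix $0<\rho<\min(\ell,x_1,L-x_0)$ such that $B'\ne0$ on $[x_0-\rho,x_0+\rho]$. There are four regions.

1. On $[0,x_1-\rho]$, $E\to1$ uniformly. So $|w|\to\infty$, and $w\ne w(x_0)$.

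2. On $[x_1-\rho,x_0-\rho]$, $|ME'|$ is exponentially large in $1/t$ by (7), while $U'=O(t^{-1/2})$. So $w'\ne0$.

3. On $[x_0-\rho,x_0+\rho]$, $|U'|$ is bounded above and below, and $|ME'|$ is comparable to $e^{\beta(\ell^2-(x-x_1)^2)/t}$. Any zero of $w'$ therefore satisfies $|x-x_0|\le Ct$. By (7),
$$w'(x_0+ts)\to B'(x_0)\big(1-e^{-\ell s/(2\alpha)}\big)$$
in $C^1$ on bounded intervals of $s$. Since $\operatorname{Re}(1/\alpha)>0$, the only real zero of the limit is $s=0$, and it is simple. Hence $x_0$ is the only critical point in this region, and $w''(x_0)\ne0$.

4. On the rest of $I$, $w\to B$ in $C^1$ by (8). There $|B-c|+|B'|$ has a positive lower bound, so $w'\ne0$ wherever $w=w(x_0)$.

Lemma 6 now gives $w[x_0,d,w(x_0)]\in\mathcal C_{\tau+t}$. As $t\to0$, $w\to\infty$ on $[0,x_1)$ and $w\to B$ on $I\setminus[0,x_0]$. The remaining interval $[x_1,x_0]$ is overwritten, because $d>\ell$. Lemma 5(b) completes the proof. ∎

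A step function $I\to\mathbb C$ is *separated* if every wire contains at least two steps and all the steps, over all wires, have different values. The two preceding lemmas allow any value to be inserted into such a function.

**Lemma 8.** *Let $z\in\mathcal C_\tau$ be a separated step function, and let $x_1$ be its first jump on one of the wires. Then $z[x_1,d,c]\in\mathcal C_\tau$ for all $c\in\mathbb C$ and $0<d<x_1$.*

*Proof.* Let $\Theta(s)=\int_{-\infty}^sG_1$. Since $\Theta(+\infty)=1$ and $\Theta'\ne0$, there are $0<s_0<s_1$ such that $|\Theta|\ge\frac12$ on $[s_0,\infty)$ and $\lambda:=\Theta(s_1)\ne1$.

*Choice of coordinate.* Let $a,b$ be the values to the left and right of $x_1$. For $p$ not a value of $z$, put

$$g_p(v)=\frac{(v-a)(b-p)}{(v-p)(b-a)},$$

so that $g_p(a)=0$ and $g_p(b)=1$. Consider any other jump in $I$, from $a'$ to $b'$. Neither value equals $a$, and $g_p(a')/g_p(b')$ is a nonconstant Möbius function of $p$. The set $\Theta([-\infty,\infty])$ has zero area. So, for almost every $p$, the compact curve

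$$g_p(a')+\big(g_p(b')-g_p(a')\big)\,\Theta([-\infty,\infty])\tag{9}$$

omits $0$. Also $g_p^{-1}(\lambda)$ is a nonconstant Möbius function of $p$.

By Lemma 5(b), it suffices to treat a dense set of $c$. Replacing $z$ by $g_p\circ z$, one may thus assume that $a=0$, $b=1$, $c=\lambda$, that $\lambda$ is not a value of $z$, and that all the curves (9) omit $0$.

*Smoothing.* Put $z_t=P_tz\in\mathcal C_{\tau+t}$. Fix $\rho>0$ less than half the least distance between jumps of the extensions. Within distance $\rho$ of a jump $\xi$ from $a'$ to $b'$, uniformly as $t\to0$,

$$z_t(x)=a'+(b'-a')\,\Theta\Big(\frac{x-\xi}{\sqrt t}\Big)+o(1),\qquad z_t'(x)=(b'-a')\,G_t(x-\xi)(1+o(1)).$$

Elsewhere $z_t\to z$ uniformly. This has two consequences for small $t$.

(i) Every critical value of $z_t$ is within $o(1)$ of a value of $z$.

(ii) On $I\setminus[0,x_1+s_0\sqrt t)$, $|z_t|$ has a positive lower bound independent of $t$. In contrast, $z_t(0)\to0$.

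Let $x_1<x_2<\cdots$ be the positive jump points of the extension on the chosen wire, with jumps $J_k$, so that $J_1=1$. By evenness,

$$z_t'(x)=\sum_{k\ge1}J_k\,G_t(x-x_k)\big(1-e^{-xx_k/(\alpha t)}\big).$$

For $v\ge0$, $|1-e^{-v/\alpha}|$ is comparable to $\min(v,1)$. So for $0<x\le x_1+\rho$ and $k\ge2$, the ratio of the $k$th term to the first has modulus at most

$$C\,\frac{x_k}{x_1}\,e^{-\beta(x_k-x_1)(x_2-x_1-2\rho)/t}.$$

The sum of these bounds tends to $0$. Hence $z_t'\ne0$ on $(0,x_1+\rho]$. Dividing by $x$ and letting $x\to0$ shows that $z_t''(0)\ne0$. Together with (ii), this proves that the end $0$ is an isolated fold of $z_t$.

*Writing.* By Lemma 6, $\mathcal C_{\tau+t}$ contains the function equal to $z_t(0)$ on $[0,x_1+s_0\sqrt t)$ and to $z_t$ elsewhere. Apply Lemma 7 to this function, at the point $x_0=x_1+s_1\sqrt t$ and with the given $d$. Its hypotheses hold for small $t$ by (i) and (ii), since $z_t(x_0)\to\lambda$. The resulting elements of $\mathcal C_{\tau+t}$ converge almost everywhere to $z[x_1,d,\lambda]$ as $t\to0$. ∎

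It remains to produce the first isolated folds. This is the only step of the construction that uses asymmetry.

**Lemma 9.** *Möbius maps preserve asymmetry, and so does $P_t$ on finite states. If $\mathbf m_0$ is asymmetric and $\tau>0$, then $\mathcal R_\tau$ contains a finite analytic state for which every end is an isolated fold.*

*Proof.* Möbius maps are injective, so they preserve asymmetry. For a finite state $z$, the difference $z^e-z^y$ is an absolutely convergent trigonometric series. Convolution with $G_t$ multiplies each of its coefficients by a nonzero number. So $P_t$ preserves asymmetry too.

Let $\mathcal F$ be the set of finite states obtained from $\mathbf m_0$ by finitely many of these two operations, using at least one $P_t$ and total time less than $\tau$. Its elements are analytic, asymmetric and in $\mathcal R_\tau$.

A *tie* of $z\in\mathcal F$ is a pair $(e,y)$, with $e$ an end and $y\in I\setminus\{e\}$, such that $z(y)=z(e)$ and $z'(y)=0$. There are finitely many ties, since $z$ is analytic and nonconstant on each wire. Call $z$ *regular* if $z''\ne0$ at every end and at every $y$ occurring in a tie. A regular element without ties is required.

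*Step 1: regular elements exist.* Take $z\in\mathcal F$ and an end $e$. Put $w(\cdot,t)=P_tz$ and $\varphi(t)=w(e,t)$. The cosine expansion shows that $\varphi$ is analytic and nonconstant for $t>0$. So $\dot\varphi=\alpha w_{xx}(e,\cdot)$ has only countably many zeros.

Consider the set $A$ of points $(y,t)$ where

$$\dot\varphi(t)\ne0,\qquad w=\varphi,\qquad w_x=w_{xx}=0.$$

At such a point $\partial_t(w-\varphi)=-\dot\varphi\ne0$. So locally the zero set of the real part or of the imaginary part of $w-\varphi$ is a smooth graph $t=\psi(y)$, and $\psi'=0$ at the points of $A$. By Sard's theorem, the times occurring in $A$ form a null set. Hence $P_tz$ is regular for almost every small $t$.

*Step 2: a minimal set of ties persists.* Call a regular $z\in\mathcal F$ *minimal* if it has the fewest ties among regular elements. Near a point where $z''\ne0$, any function $C^2$-close to $z$ has at most one critical point. By compactness, every $w\in\mathcal F$ sufficiently $C^2$-close to a regular $z$ is therefore regular, and its ties correspond injectively to nearby ties of $z$. If $z$ is minimal, this correspondence is a bijection, and $w$ is minimal too.

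*Step 3: $z'''(y)=0$ at every tie $(e,y)$ of a minimal $z$.* Subtracting a constant, assume $z(y)=0$. For small $\varepsilon\in\mathbb C$ and small $t\ge0$ put

$$w(\cdot,t)=P_t\frac{z}{1+\varepsilon z}.$$

By Step 2, $w(\cdot,t)$ has a real critical point $\xi(t)$ near $y$, with $\xi(0)=y$. It is smooth in $t$, by the implicit function theorem applied to $\operatorname{Re}\big(w_x\overline{z''(y)}\big)$.

Let $a_k(t)=\partial_x^kw(\xi(t),t)$. Then $a_1=0$ and $\dot a_k=\alpha a_{k+2}+\dot\xi a_{k+1}$. Hence

$$\dot\xi=-\alpha\frac{a_3}{a_2},\qquad \ddot\xi=-\alpha^2\Big(\frac{a_5}{a_2}-\frac{2a_3a_4}{a_2^2}+\frac{a_3^3}{a_2^3}\Big).\tag{10}$$

Write $b_k=z^{(k)}(y)$. Since $w(x,0)=z-\varepsilon z^2+O(|x-y|^6)$, at $t=0$

$$a_2=b_2,\qquad a_3=b_3,\qquad a_4=b_4-6\varepsilon b_2^2,\qquad a_5=b_5-20\varepsilon b_2b_3 .$$

Thus $\ddot\xi(0)$ equals $8\alpha^2b_3\,\varepsilon$ plus a term independent of $\varepsilon$. It is real for all small complex $\varepsilon$, which forces $b_3=0$.

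*Step 4: a minimal $z$ has no ties.* Suppose that $(e,y)$ is a tie, and take $\varepsilon=0$ above. For small $t$, $w(\cdot,t)$ is minimal and has the tie $(e,\xi(t))$. Step 3 and (10) give $\dot\xi=0$. So, on an interval of times,

$$w(y,t)=w(e,t),\qquad w_x(y,t)=0=w_x(e,t).$$

Differentiating in $t$ and using $w_t=\alpha w_{xx}$ shows that all $x$-derivatives agree at $y$ and $e$. By analyticity, $w(\cdot,t)^y=w(\cdot,t)^e$. This contradicts asymmetry. ∎

Let $\mathcal A_T(\mathbf m_0)$ be the $H^1$-closure of the set of states reached from $\mathbf m_0$ at time exactly $T$ by admissible controls.

**Theorem 10.** *Let $\nu>0$, $K\in\mathbb R$, $T>0$ and $\mathbf m_0\in X$. Then $\mathcal A_T(\mathbf m_0)=X$ if and only if $\mathbf m_0$ is asymmetric. In that case, for every $\mathbf m_1\in X$ and $\varepsilon>0$, there is a piecewise constant uniform field $\mathbf u:[0,T]\to\Pi$ for which the solution of (1) satisfies*

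$$\|\mathbf m(\cdot,T)-\mathbf m_1\|_{H^1(I)}<\varepsilon .$$

*Proof.* If $(e,y)$ is a coincidence of $\mathbf m_0$, then $\mathbf m(e)=\mathbf m(y)$ for every $\mathbf m\in\mathcal A_T(\mathbf m_0)$. So asymmetry is necessary. Now let $\mathbf m_0$ be asymmetric, let $z_1$ be a finite state, and fix $\tau>0$.

*A first step function.* Take $z$ from Lemma 9. Its $2N$ end values are distinct. Fix an integer $n\ge3$. On each wire $[0,L]$ choose $x_1\in(L-L/n,L)$ such that $z(x_1)$ is not an end value. Apply Lemma 6 at $0$ with $d=x_1$, and at $L$ with $d=L-x_1$, wire after wire.

Each application leaves the unused ends isolated folds, because neither the inserted constant nor $z(x_1)$ equals any of their values. The result is a separated step function in $\mathcal C_\tau$ with one jump on each wire.

*Writing the target.* On each wire put $d=x_1/n$ and apply Lemma 8 successively $n-1$ times, with values $c_1,\dots,c_{n-1}$. Choose each value different from all those used before, so that the step function stays separated. The $k$th application takes place at the first jump $x_1-(k-1)d$ and moves that jump a distance $d$ to the left. The final function equals $c_k$ on

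$$\big(x_1-(k-1)d,\;x_1-(k-2)d\big),\qquad 2\le k\le n-1 .$$

Up to their endpoints, these intervals cover $(2d,x_1)$. Choose $c_k$ within $1/n$ of a value of $z_1$ on the corresponding interval. Letting $n\to\infty$ gives $z_1\in\mathcal C_\tau$.

*Convergence in $H^1$.* By Lemma 5(c), $P_tz_1\in\mathcal R_{\tau+t}$ for all $t,\tau>0$. Since $P_tz_1\to z_1$ in $H^1$, it follows that $z_1\in\mathcal R_0$. Every state is a Möbius image of a finite one. So $\mathbf m_0\rightsquigarrow_0\mathbf m_1$ for every asymmetric $\mathbf m_0$ and every $\mathbf m_1\in X$.

*The prescribed time.* By Theorem 1, there are $\sigma\in(0,T)$ and a neighbourhood $W$ of $\mathbf m_1$ such that uncontrolled solutions starting in $W$ stay within $\varepsilon$ of $\mathbf m_1$ for time $\sigma$. Let $z_0$ be a finite Möbius image of $\mathbf m_0$. Since $P_{T-\sigma}z_0$ is asymmetric,

$$\mathbf m_0\rightsquigarrow_0z_0\rightsquigarrow_{T-\sigma}P_{T-\sigma}z_0\rightsquigarrow_0\mathbf m_1 .\tag{11}$$

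So some admissible control brings $\mathbf m_0$ into $W$ at a time in $[T-\sigma,T]$. Take $\mathbf u=\mathbf 0$ from then until time $T$. ∎

Apart from the bracket computation in Lemma 3, the proof uses only $\operatorname{Re}\alpha>0$. For real $\alpha$, the three fields $\alpha Y_1,\alpha Y_2,\alpha Y_3$ still generate the Möbius group. Theorem 10 therefore also holds for the harmonic map heat flow, provided all three components of the uniform field are used.

For a single wire, every initial state can be treated. Let $X_n$ be the set of states whose extension has period $2L/n$, and let $X_\infty$ be the set of constant states.

**Theorem 11.** *Let $N=1$, $\nu>0$ and $T>0$. If the extension of $\mathbf m_0$ has least period $2L/n$, then $\mathcal A_T(\mathbf m_0)=X_n$. If $\mathbf m_0$ is constant, then $\mathcal A_T(\mathbf m_0)=X_\infty$.*

*Proof.* Solutions in $X_n$ are the extensions of solutions on $[0,L/n]$. On that interval $\mathbf m_0$ is asymmetric, so Theorem 10 applies. Constant states remain constant. If $\mathbf m_0$ and $\mathbf m_1$ are constant, then (11) holds by Lemmas 3 and 4, and the last step of the previous proof applies. ∎

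The steering problem of [6] needs only Lemmas 3 and 4, and no asymmetry. Note that the feedback $k(\mathbf r-\mathbf m)$ of [6] has the same effect in (1) as the constant field $k\mathbf r$. The Lyapunov function below is the one used there.

**Corollary 12.** *Let $K=0$ and $\nu,k,T>0$. For every $\mathbf m_0\in X$ and $\mathbf r\in\mathbb S^2$, there is an admissible control on $[0,T]$ which, followed by the field $k\mathbf r$, gives $\|\mathbf m(t)-\mathbf r\|_{H^1}\le Ce^{-\nu kt/2}$ for some constant $C$.*

*Proof.* Every finite state $z$ satisfies $z\rightsquigarrow_0\delta z$ for all $\delta>0$. Hence $z\rightsquigarrow_00\rightsquigarrow_0\mathbf r$. So (11) holds with $\mathbf m_1=\mathbf r$, and $\mathbf m(T)$ can be made as close to $\mathbf r$ as desired.

For $t\ge T$, let $V=\frac12\|\mathbf m_x\|_{L^2}^2+\frac k2\|\mathbf m-\mathbf r\|_{L^2}^2$. Using $\mathbf m\cdot\mathbf m_{xx}=-|\mathbf m_x|^2$ and $\int_I\mathbf m_{xx}\,dx=\mathbf 0$,

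$$\dot V=-\nu\|\mathbf m\times(\mathbf m_{xx}+k\mathbf r)\|_{L^2}^2\le-\nu\int_I\Big(k^2|\mathbf m\times\mathbf r|^2+2k|\mathbf m_x|^2\,\mathbf m\cdot\mathbf r\Big)dx .$$

The equality shows that $V$ does not increase. So if $V(T)$ is small, the Sobolev embedding gives $\mathbf m\cdot\mathbf r\ge\frac12$ for all later times. Then $|\mathbf m\times\mathbf r|^2\ge\frac12|\mathbf m-\mathbf r|^2$, and $\dot V\le-\nu kV$. ∎

## 4 Example

The simulations in [6] use one wire with $L=1$, $\nu=0.02$, $K=0$ and

$$\mathbf m_0(x)=(\sin2\pi x,\cos2\pi x,0).$$

Since $\int_0^1\sin(2\pi x)\cos(\pi x)\,dx=4/(3\pi)\ne0$, the extension has least period $2$. The state is therefore asymmetric. In [6] it is driven numerically to constant states. By Theorem 10, a uniform field can drive it arbitrarily close to any state, for instance one with a thousand domain walls at prescribed positions.

The asymmetry may be as small as desired. Take $N$ wires of length $1$ and numbers $0<\varepsilon_1<\dots<\varepsilon_N<1$. On wire $j$ let

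$$\mathbf m_0(x)=\big(\sin(\varepsilon_j\cos\pi x),\,0,\,\cos(\varepsilon_j\cos\pi x)\big).$$

Each of these maps is injective on $[0,1]$, and their images have different lengths, so the state is asymmetric. The wires are physically identical, they may all start arbitrarily near $\mathbf e_3$, and they all see the same field. They can still be brought arbitrarily close to $N$ unrelated patterns at any prescribed time.

Finally, take one such wire and replace $\cos\pi x$ by $\cos2\pi x$. The least period is now $1$. By Theorem 11, the states that can be approached are exactly those satisfying $\mathbf m(1-x)=\mathbf m(x)$.

## 5 Conclusion

For the damped Landau–Lifshitz equation (1) on finitely many uncoupled wires, symmetry of the initial state is the only obstruction to approximate controllability by a uniform field of unrestricted amplitude. Two field components and an arbitrarily short time suffice. The spatial resolution comes from the folds of the magnetization, which the field selects by their values.

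The control depends on the initial state, and the construction uses nested limits with exponentially large parameters. It gives no practical bound on the amplitude or on the number of pulses. The cost of writing a pattern of given resolution remains to be determined. The proof also takes its first folds from the Neumann boundary conditions and relies on the image of a state having zero area. Closed rings and higher-dimensional samples are therefore not covered.
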